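# On the gain over one half in price-induced minmax matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices on $n$ items. Buyers with identical budgets, each wanting one known pair of items, then arrive in the worst possible order. In the graph whose vertices are the items and whose edges are the buyers, the sales form a minimum maximal matching among the affordable edges. The seller always obtains half of a maximum matching, and we ask how much more good prices can guarantee.

Dürr, Mari and Schmidt-Kraepelin placed the worst-case ratio between $1/2+2/n$ and $3/5$. We improve both bounds for large $n$, and determine the gain over $1/2$ up to a power of $\log\log n$. Every graph admits prices with ratio $1/2+\Omega(1/\sqrt{\log n})$, while on certain bipartite graphs all prices have ratio $1/2+O((\log\log n)^{7/2}/\sqrt{\log n})$. The lower bound is an existence result.

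## 1 Introduction

Consider a shop with one copy of each item in a set $V$, where item $v$ gets a price $p_v\ge0$ before the doors open. Every buyer has budget $1$ and wants two specific items. She takes them if both are unsold and she can afford the pair. The seller knows which pairs are wanted, and would like to serve many buyers whatever their order of arrival.

Formally, the buyers are the edges of a graph $G=(V,E)$ with $E\neq\emptyset$. An edge $uv$ is *kept* if $p_u+p_v\le1$, and $G_p$ is the graph of kept edges. An edge set that arises in this way is *keepable*. The worst arrival order produces a *minmax matching* of $G_p$, that is, a maximal matching of least size. We write $\mathrm{mm}$ for this size and $\nu$ for the size of a maximum matching. The *competitive ratio* of $G$ is
$$\rho(G)=\max_p \frac{\mathrm{mm}(G_p)}{\nu(G)},$$
and $\rho_n$ is its minimum over graphs with at most $n$ vertices.

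Correa et al. [Cor+22] showed that $\inf_n\rho_n\in[1/2,2/3]$. Dürr, Mari and Schmidt-Kraepelin [DMS23], whose terminology we use, proved that $\rho_n\ge1/2+2/n$ and that the Petersen graph has ratio $3/5$. For bipartite graphs their upper bound remained $2/3$. We know of no better published bounds. We prove that there are constants $c,C>0$ such that, for all sufficiently large $n$,
$$\frac12+\frac{c}{\sqrt{\log n}}\;\le\;\rho_n\;\le\;\frac12+\frac{C(\log\log n)^{7/2}}{\sqrt{\log n}} .$$
The same bounds hold when only bipartite graphs are allowed. The paper proceeds as follows.

- Section 2 describes a family of keepable sets and its relation to fractional matchings.
- Section 3 proves the upper bound, using bipartite Kneser graphs.
- Section 4 proves the lower bound, in the stronger form $\rho(G)\ge1/2+c/\sqrt{\log_2(2\nu(G))}$.

### Related Work

**Posted-price Mechanisms.** Feldman, Gravin and Lucier [FGL15] studied item prices for sequential buyers with random valuations. For bundles of size at most $d$, Correa et al. [Cor+22] obtained the tight welfare guarantee $1/(d+1)$. Our problem is the deterministic, single-minded, unweighted case with $d=2$. Eden, Feige and Feldman [EFF22] considered an analogous question for unit-demand buyers, where the seller ranks the items. There, a constant gain over $1/2$ is possible.

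**Minmax Matchings.** Computing $\mathrm{mm}$ is NP-hard [YG80]. Dudycz, Lewandowski and Marcinkowski [DLM19] ruled out constant approximation factors below $2$ under the unique games conjecture. Like them, we obtain a small maximal matching by matching almost all of a vertex cover to itself. Here this has to work for every choice of prices.

**Techniques.** Our upper bound uses a random monotone DNF in the manner of Talagrand [Tal96], and a quadratic program that expresses the matching skeleton of Goel, Kapralov and Khanna [GKK12]. Counting midpoints in the hypercube by entropy is an idea of Ollivier and Villani [OV12]; see also Yancey [Yan17]. We prove the version that we need.

In the lower bound, the idea of refining prices along the adversary's matching comes from [DMS23]. The potential $\sum|P|\log|P|$ is standard in expander decompositions [KVV04]. Moving a fractional solution along a linear dependence is borrowed from discrepancy theory [BF81, LM15].

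## 2 Keepable sets

Taking $p=1/2+\varepsilon q$ for small $\varepsilon>0$ shows that the keepable sets are exactly the sets $\{uv\in E:q_u+q_v\le0\}$ with $q\in\mathbb R^V$.

In this section $G$ is bipartite with sides $A$ and $B$, and an edge $ab$ always has $a\in A$ and $b\in B$. Recall that a fractional (perfect) matching of a bipartite graph is a convex combination of (perfect) matchings. For a vector $D$ and a set $S$ we write $D(S)=\sum_{v\in S}D(v)$.

A *layering* is an ordered partition $(P_1,\dots,P_s)$ of $V$ into nonempty *layers* such that every edge $ab$ with $a\in P_i$ and $b\in P_j$ has $i\le j$. The edge is *inner* if $i=j$ and *crossing* otherwise.

**Lemma 1.** *For every layering and every $R\subseteq V$, the inner edges together with the edges meeting $R$ form a keepable set.*

*Proof.* Put $q_v=-2s$ on $R$. On $P_i\setminus R$, put $q=-i$ on side $A$ and $q=i$ on side $B$. ∎

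A subset $S$ of a layer $P$ is *closed* if every inner edge $ab$ with $a\in S$ has $b\in S$. It is *proper* if $\emptyset\ne S\ne P$. *Splitting* along a proper closed set replaces $P$ by $P\setminus S,\,S$ in this order, and gives another layering.

A vector $D\in\mathbb R^V$ is *feasible* if it is the degree vector of a nonnegative weighting of the inner edges. Put $\sigma(S)=D(S\cap B)-D(S\cap A)$.

**Lemma 2.** *A vector $D$ is feasible if and only if $\sigma(P)=0$ for all layers $P$ and $\sigma(S)\ge0$ for all closed sets $S$. In any weighting realizing $D$, and for any closed $S\subseteq P$, the edges between $S$ and $P\setminus S$ have total weight $\sigma(S)$.*

*Proof.* Direct the inner edges from $A$ to $B$ and give them infinite capacity. The first claim is Gale's feasibility theorem for flows [Gal57]. The second is flow conservation, since no arc leaves $S$. ∎

A proper closed set with $\sigma(S)=0$ is *tight*. Splitting along a tight set preserves feasibility, because the edges that become crossing have weight zero.

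The *crossing weight* of a fractional matching is its total weight on crossing edges. Its *inner degrees* are the degrees of its restriction to the inner edges. For $C\subseteq V$ and a layer $P$, put
$$S_P(C)=P\cap\big((A\setminus C)\cup(B\cap C)\big).$$

**Lemma 3.** *Let $|A|=|B|=m$, and let $D$ be the inner degrees of a fractional perfect matching with crossing weight at most $\delta m$. Suppose $C$ covers all inner edges. Then each $S_P(C)$ is closed, and $\sum_P\sigma(S_P(C))$ is the weight of the inner edges with both ends in $C$. This weight is at most $|C|-(1-\delta)m$.*

*Proof.* An inner edge $ab$ with $a\notin C$ has $b\in C$, so the sets are closed. The edges between $S_P(C)$ and the rest of $P$ are those with both ends in $C$. Finally, $D(C)\le|C|$ counts these edges twice and all other inner edges once. ∎

## 3 Upper bound

Let $N$ be a sufficiently large integer, and put
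$$\ell=\lceil20\ln N\rceil,\qquad L=\ell^2,\qquad u=\lceil \ell^{3/2}\sqrt N\rceil .$$
Fix a set $X$ of size $2N-2u$. Let $A$ consist of its subsets of size $N-2u$, and $B$ of its subsets of size $N$. Let $G$ join $a$ to $b$ when $a\subset b$. This graph is regular, so $m:=|A|=|B|=\nu(G)$. It has $2m\le4^N$ vertices.

**Proposition 1.** *For sufficiently large $N$, we have $\rho(G)\le 1/2+(6+12uL)/N$. With $N=\lfloor\log_4n\rfloor$, this gives a bipartite graph on at most $n$ vertices with competitive ratio $1/2+O((\log\log n)^{7/2}/\sqrt{\log n})$.*

We first find a fractional matching of $G_p$ whose edges at each vertex use many different elements of $X$. This will let us match almost all of a random vertex cover to itself.

Fix the prices. Replacing the numbers $p_a$ and $1-p_b$ by their ranks, with equal numbers getting equal ranks, gives $f:V\to\{1,\dots,2m\}$ such that $ab$ is kept exactly when $f(a)\le f(b)$.

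A *midpoint* of an edge $ab$ is a set $z$ of size $N-u$ with $a\subset z\subset b$. The number of subsets of $X$ of this size is
$$m\prod_{i=1}^u\frac{N-u+i}{N-2u+i}\le m\,e^{u^2/(N-2u)}\le 2m\,e^{u^2/N}.\tag{1}$$

**Lemma 4.** *Let $G'$ be an induced subgraph of $G_p$ with $\nu(G')\ge m/N^2$. There are nonempty sets $A'\subseteq A$ and $B'\subseteq B$ such that $G[A'\cup B']$ is a subgraph of $G'$ with a perfect matching, and the edges of all its perfect matchings together have at most $N^6e^{u^2/N}|A'|$ distinct midpoints.*

*Proof.* The *level* of a positive integer is the exponent of $2$ in its factorization. Between two integers of equal level lies one of higher level. So for a kept edge $ab$, the interval $[f(a),f(b)]$ contains a unique integer of highest level, the *label* of $ab$. Give the edge weight one plus the level of its label. All weights lie in $[1,2N+1]$, so a maximum-weight matching $M$ of $G'$ has $|M|\ge m/(N^2(2N+1))$.

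Let $A_t$ and $B_t$ be the ends of the edges of $M$ with label $t$. Every edge of $G[A_t\cup B_t]$ has $t$ in its interval. It is therefore kept, and weighs at least as much as an edge with label $t$. Hence we can replace the edges of $M$ with label $t$ by any perfect matching of $G[A_t\cup B_t]$ without losing weight. By optimality, the new edges have exactly the old weight. Let $Z_t$ be the set of midpoints of edges in such perfect matchings.

Suppose $z\in Z_{t_1}\cap\dots\cap Z_{t_s}$, where $t_1<\dots<t_s$ all have level $j$. After replacements, $M$ contains edges $a_ib_i\in A_{t_i}\times B_{t_i}$ with midpoint $z$. Exchange them for the $s-1$ edges $a_ib_{i+1}$. These belong to $G'$ and have weight at least $j+2$, since their intervals contain $[t_i,t_{i+1}]$. Optimality gives $(s-1)(j+2)\le s(j+1)$, that is, $s\le j+2$.

Thus each $z$ lies in at most $(2N+2)^2$ of the sets $Z_t$. By (1),
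$$\sum_t|Z_t|\le 2(2N+2)^2m\,e^{u^2/N}\le N^6e^{u^2/N}\sum_t|A_t|,$$
and some label $t$ provides the required sets. ∎

The *words* of $a\in A$ are the sequences in $(X\setminus a)^L$, and the words of $b\in B$ are those in $b^L$. Every vertex has $N^L$ words.

**Lemma 5.** *Let $G'$ be as in Lemma 4, and let each of its vertices forbid at most $N^L/32$ of its words. Then there are an edge $ab$ of $G'$ and a word in $(b\setminus a)^L$ that neither $a$ nor $b$ forbids.*

*Proof.* Take $A',B'$ from Lemma 4. Consider random triples $(a,z,b)$ in which $a$ is uniform on $A'$, $b$ is uniform on $B'$, and $ab$ is an edge with midpoint $z$. Choose such a distribution of maximum entropy $H$, measured with natural logarithms.

Then $a$ and $b$ are independent given $z$, and $z$ is a uniform midpoint given $(a,b)$. Indeed, if either property failed, enforcing it would preserve the constraints and increase the entropy. Also, $|A'|$ times the law of $(a,b)$ is a fractional perfect matching, so each edge in its support lies in a perfect matching. Lemma 4 gives
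$$2H(z)-H(a)-H(b)\le 2u^2/N+12\ln N.\tag{2}$$

We may generate $z$ as $a\cup\{x_1,\dots,x_u\}$, where $x_1,\dots,x_{2u}$ is a uniformly random ordering of $b\setminus a$. Put
$$h_i=H(x_i\mid a,x_1,\dots,x_{i-1}),\qquad h'_i=H(x_i\mid b,x_1,\dots,x_{i-1}).$$
Then $H(z\mid a)=\sum_{i\le u}h_i-\ln u!$ and $H(b\mid z)=H(b\mid a,z)=\sum_{i>u}h_i-\ln u!$. Reversing the ordering gives the same identities with $a,b$ exchanged and $h'$ in place of $h$. Since $H(z)-H(a)=H(z\mid a)-H(a\mid z)$, and likewise for $b$, we obtain
$$2H(z)-H(a)-H(b)=\sum_{i=1}^u(h_i-h_{i+u})+\sum_{i=1}^u(h'_i-h'_{i+u}).\tag{3}$$

Given $a,x_1,\dots,x_{i-1}$, the elements $x_i$ and $x_{i+1}$ have the same law $\pi$ and are always distinct. Their mutual information is therefore at least
$$-\ln\Big(1-\sum_x\pi(x)^2\Big)\ge\sum_x\pi(x)^2\ge e^{-H(\pi)}.$$
Its average over the conditioning is $h_i-h_{i+1}$. Jensen's inequality yields
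$$h_i-h_{i+1}\ge e^{-h_i}\ge1/N,\tag{4}$$
and the same holds for $h'$.

Suppose the lemma fails. Then $(x_1,\dots,x_L)$ is always forbidden by $a$ or by $b$. Say it is forbidden by $a$ with probability at least $1/2$; the other case is symmetric. Conditioning on whether this happens gives
$$h_1+\dots+h_L\le\ln2+L\ln N-\tfrac12\ln32\le L\ln N-1 .$$
The $h_i$ decrease, so $h_i\le\ln N-1/L$ for $i\ge L$. For these $i$, (4) gives $h_i-h_{i+1}\ge(1+1/L)/N$. The right side of (3) is then at least
$$\frac{2u^2}N+\frac{(u-L)u}{NL}\ge\frac{2u^2}N+(1-o(1))\,\ell,$$
which contradicts (2). ∎

**Lemma 6.** *There are a number $\Xi\le m/2$, a map $\theta:V\to\{0,1/N,\dots,1\}$, and weights $\zeta(a,b,w)\ge0$, indexed by kept edges $ab$ with $\theta(a)=\theta(b)$ and words $w\in(b\setminus a)^L$, with the following properties. Here $c_a=\theta(a)$ and $c_b=1-\theta(b)$.*

1. *Every kept edge has $\theta(a)\ge\theta(b)$, and $\sum_vc_v\le2\Xi+m/N$.*
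2. *The triples containing a vertex $v$ have total weight at most $c_v$. Those containing both $v$ and a given word have total weight at most $32c_v/N^L$.*
3. *The total weight $|\zeta|$ is at least $\Xi-2m/N$.*

*Proof.* Let $y$ minimize $\sum_vy_v^2$ subject to $y_a+y_b\ge1$ on kept edges, and let $\Xi$ be the minimum. The vector $y\equiv1/2$ shows that $\Xi\le m/2$. By the optimality conditions, $y$ is the degree vector of a weighting $\xi\ge0$ of the kept edges with $y_a+y_b=1$. Hence $0\le y\le1$, and $\xi$ is a fractional matching of size $\sum\xi_{ab}(y_a+y_b)=\Xi$.

Define $\theta(a)$ and $\theta(b)$ by rounding $y_a$ and $1-y_b$ up to multiples of $1/N$. This gives (1) of the statement, and $\theta(a)=\theta(b)>0$ on the support of $\xi$.

Weightings with property 2 are the flows in the network
$$\text{source}\to a\to(a,w)\to(b,w)\to b\to\text{sink},$$
whose arcs have capacities $c_a$, $32c_a/N^L$, $\infty$, $32c_b/N^L$ and $c_b$ respectively. Take a minimum cut. Let $V_0$ contain each vertex whose source or sink arc is cut, or at least $N^L/32$ of whose word arcs are cut. The cut has capacity at least $c(V_0)\ge y(V_0)-m/N$.

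Let each vertex outside $V_0$ forbid the words whose arcs are cut. By Lemma 5, the vertices outside $V_0$ with any one value of $\theta$ induce a subgraph of $G_p$ with matching number below $m/N^2$. So $\xi$ has weight at most $m/N$ on edges avoiding $V_0$. Hence $y(V_0)\ge\Xi-m/N$, and a maximum flow has property 3. ∎

*Proof of Proposition 1.* If $C$ is a vertex cover of $G_p$, then
$$\mathrm{mm}(G_p)\le|C|-\nu(G_p[C]).\tag{5}$$
To see this, extend a maximum matching of $G_p[C]$ to a maximal matching of $G_p$. Each added edge uses a previously unmatched vertex of $C$.

*The cover.* Put $r=2L$ and $\varepsilon=2ur/N$. A *clause* is a sequence in $X^r$. Let each clause arrive according to an independent Poisson process of rate $N^{-r}$. A vertex $v$, which is a subset of $X$, is *hit* if a clause in $v^r$ arrives by time $\ln(1/\theta(v))\in[0,\infty]$. Let $C$ consist of the vertices of $A$ that are not hit and the vertices of $B$ that are hit.

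If $ab$ is kept and $a$ is hit, then $b$ is hit, since $a\subset b$ and $\theta(a)\ge\theta(b)$. So $C$ is a vertex cover. We have $\Pr[b\in C]=c_b$. With $\kappa=(1-2u/N)^r\ge1-\varepsilon$, we have $\Pr[a\in C]=c_a^\kappa\le\kappa c_a+1-\kappa\le c_a+\varepsilon$. Thus
$$\mathbb E|C|\le2\Xi+m/N+\varepsilon m.\tag{6}$$

*Selecting partners.* Only vertices with $0<\theta<1$ carry weight under $\zeta$. Fix such a $b\in B$, and put $t=\ln(1/\theta(b))\in[1/N,\ln N]$. Add dummy weights $\zeta(\bot,b,w)$ so that the total at $b$ is exactly $c_b$, keeping the bound $32c_b/N^L$ for each word.

Let $J$ be the number of arrivals in $b^r$ by time $t$. It is Poisson with mean $t$. If $1\le J\le\ell$, then $b$ proceeds as follows.

- List these arrivals in random order as $T_1,\dots,T_J$, and append independent uniform clauses $T_{J+1},\dots,T_\ell\in b^r$.
- Permute the positions of each $T_j$ independently and uniformly, and cut it into $2\ell$ blocks of length $\ell$. Let the word $w_i$ be the concatenation of the $i$-th blocks of $T_1,\dots,T_\ell$.
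- For $i=1,\dots,2\ell$, select $a\in A\cup\{\bot\}$ with probability $\zeta(a,b,w_i)N^L/(32c_b)$. Stop as soon as a selection is made.

A selection of $a\in A$ at step $i$ is *clean* if all entries of $T_1,\dots,T_J$ outside their $i$-th blocks lie in $a$. Let $x_{ab}$ be the probability, given all arrivals, that $b$ selects $a$ cleanly.

If $x_{ab}>0$, then $ab$ is kept and $b$ is hit. Moreover, each of $T_1,\dots,T_J$ has an entry outside $a$. Since $\theta(a)=\theta(b)$, the vertex $a$ is not hit. So $x$ is supported on $G_p[C]$, and $\sum_ax_{ab}\le1$ for every $b$.

*The size of $x$.* Given $J$, the words $w_i$ are independent and uniform. Each step, once reached, stops with probability $1/32$. So $a$ is selected with probability $(1-(31/32)^{2\ell})\,\zeta(a,b)/c_b$, where $\zeta(a,b)=\sum_w\zeta(a,b,w)$. Note that $(31/32)^{2\ell}\le1/N$.

Given also that $a$ is selected at step $i$, each other word has density at most $32/31$ with respect to the uniform law. A uniform element of $b$ lies outside $a$ with probability $2u/N$. Hence the selection fails to be clean with probability at most $2J\varepsilon$.

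We have $\Pr[J\ge1]=c_b\ge1/N$ and $\Pr[J>\ell]\le e^t2^{-\ell}\le N^{-2}$. Also $\mathbb EJ/c_b=t/(1-e^{-t})\le1+t$. Therefore
$$\zeta(a,b)\big(1-2/N-2\varepsilon(1+t)\big)\le\mathbb Ex_{ab}\le\zeta(a,b).$$
For fixed $a$, all relevant $b$ have the same $t$, and $(1+t)\sum_b\zeta(a,b)\le(1+t)e^{-t}\le1$. Summing gives
$$\mathbb E\sum_{ab}x_{ab}\ge|\zeta|-2m/N-2\varepsilon m.\tag{7}$$

*The loads on $A$.* Fix $a$ with $0<\theta(a)<1$, and put $t=\ln(1/\theta(a))$. For $1\le J\le\ell$, let $\phi_J(T_1,\dots,T_J)$ be the sum over $b$ of the probability that $b$, holding this list, selects $a$ cleanly. A term is zero unless the whole list lies in $b^r$. Let $U_J$ be the sum of $\phi_J$ over all ordered $J$-tuples of distinct arrivals by time $t$. Then
$$\sum_bx_{ab}\le Y:=\sum_{J=1}^{\ell}\frac{U_J}{J!}.$$
For a Poisson process, the expectation of a sum over ordered $J$-tuples of distinct points is the integral against the $J$-th power of the intensity measure [LP17, Chapter 4]. This gives
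$$\mathbb EY=e^t\sum_b\mathbb Ex_{ab}\le e^tc_a=1.$$

We show that $Y$ is concentrated. The function $\phi_J$ vanishes unless every $T_j$ has exactly $\ell$ entries outside $a$. The expected number of arrivals of such clauses by time $t$ is $\Lambda=t\binom r\ell(1-2u/N)^{r-\ell}$. Since $\binom r\ell\ge2^\ell\ge N^{13}$, we have $N^{10}\le\Lambda\le t\binom r\ell$.

For a selection at step $i$, the permutations must move the $\ell$ outside entries of each of $T_1,\dots,T_J$ to block $i$. This has probability $\binom r\ell^{-J}$. Fix such permutations, the same ones for all $b$. They determine the first $J\ell$ entries $w'$ of $w_i$, and the remaining entries are uniform in $b$. By Lemma 6, the selection probabilities sum over $b$ to at most
$$\sum_{w''\in(X\setminus a)^{L-J\ell}}N^{J\ell-L}\sum_b\frac{\zeta(a,b,w'w'')N^L}{32(1-\theta(a))}\le\frac{c_a}{1-\theta(a)}\le N .$$
Summing over the steps gives $\phi_J\le2\ell N\binom r\ell^{-J}$.

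Expand $U_J^2$ according to the number $i$ of arrivals shared by the two tuples. The terms with $i=0$ have expectation $(\mathbb EU_J)^2$. Hence
$$\operatorname{Var}U_J\le\|\phi_J\|_\infty^2\sum_{i=1}^J\binom Ji^2i!\,\Lambda^{2J-i}\le(2\ell Nt^J)^2\,\frac{2\ell^2}{\Lambda}.$$
The standard deviation of $Y$ is thus at most $3\ell^2Ne^t/\sqrt\Lambda\le1/N$. It follows that $\mathbb E\max(Y-1,0)\le1/N$.

*Conclusion.* Scale $x$ down at every $a$ whose load exceeds $1$. This yields a fractional matching of $G_p[C]$ and loses at most $m/N$ in expectation. By (7) and Lemma 6,
$$\mathbb E\,\nu(G_p[C])\ge\Xi-5m/N-2\varepsilon m .$$
Now (5) and (6) give $\mathrm{mm}(G_p)\le m/2+6m/N+3\varepsilon m$, as claimed. ∎

## 4 Lower bound

We now show that the seller can always gain the order $1/\sqrt{\log n}$.

**Proposition 2.** *There is an absolute constant $c>0$ such that every graph $G$ with at least one edge admits prices $p$ with*
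$$\mathrm{mm}(G_p)\ge\Big(\frac12+\frac c{\sqrt{\log_2(2\nu(G))}}\Big)\nu(G).$$

Our constant is extremely small, so this exceeds the bound of [DMS23] only for large $n$. The proof also gives no polynomial-time algorithm.

The main work concerns a bipartite graph $G$ with $|A|=|B|=m$ and a perfect matching. Fix the constants
$$\eta=10^{-4},\qquad k=\eta^{-2},\qquad\Delta=48k/\eta,\qquad\delta_0=5^{-\Delta-1}\eta,\qquad w_0=\delta_0/4.$$
In Lemmas 7–9 we assume, for some $0<\gamma\le\delta_0$, that
$$\text{every keepable set has a maximal matching }F\text{ with }|V(F)|\le(1+\gamma)m.\tag{$*$}$$

We first use $(*)$ to build stars that can move weight between layers. The weight moved is then charged quadratically, which accounts for the square root.

**Lemma 7.** *Under $(*)$, there are a layering, a fractional perfect matching with crossing weight at most $\eta m$, and a graph $\Gamma$ of crossing edges of weight at least $w_0$, such that:*

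1. *Every vertex has at most $\Delta$ neighbors in $\Gamma$, and they lie in distinct layers.*
2. *The vertices of $\Gamma$-degree at least $k$, together with at most $2\eta m$ others, cover all inner edges.*

*Proof.* Start with a single layer, a perfect matching, and $\Gamma=\emptyset$. We proceed in rounds $i=0,1,\dots$. Round $i$ starts with crossing weight at most $\delta m$, where $\delta=5^i\delta_0\ge\gamma$. It does not change the weights of the edges that are crossing at its start.

Let $U$ be the set of vertices of $\Gamma$-degree less than $k$, and put $\omega=6\delta/\eta$. An edge is *new* if it became crossing during this round and has positive weight. We maintain that all new edges meet $U$, and that their weight at each vertex is at most $2\omega$. While their total weight is below $\delta m$, we perform the following step.

*A step.* By Lemma 1 and $(*)$, the inner edges have a maximal matching $F$ with $|V(F)|\le(1+\gamma)m$. If fewer than $\eta m$ of its edges meet $U$, we end the whole construction, and $V(F)$ witnesses property 2.

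Otherwise, let $F'$ consist of the edges of $F$ that meet $U$ and avoid all vertices of new weight above $\omega$. There are at most $2\delta m/\omega=\eta m/3$ such vertices. So $|F'|\ge2\eta m/3=4\delta m/\omega$.

Let $D$ be the current inner degrees, and take the largest $s\ge0$ for which $D-s\mathbf 1_{V(F')}$ is feasible. Replace the inner weights by a realization of this vector, plus weight $s$ on each edge of $F'$. We still have a fractional perfect matching, with crossing weight at most $2\delta m$. Lemma 3 with $C=V(F)$ gives $s|F'|\le3\delta m$, and hence $s\le\omega$.

By Lemma 2 and the choice of $s$, some set is tight for $D-s\mathbf 1_{V(F')}$. Split along it. The only edges that become new belong to $F'$. They add at most $\omega$ at each vertex and at most $3\delta m$ in total, so the invariants hold.

*Completing a round.* Every step adds a layer, so the steps terminate. If the construction has not ended, the new weight now lies in $[\delta m,4\delta m]$. In particular the crossing weight is at most $5\delta m$.

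As long as the new edges contain a cycle, alternately raise and lower its weights until one vanishes. This preserves all degrees and leaves fewer than $2m$ new edges. Those of weight at least $\delta/4$ therefore carry at least $\delta m/2$. Dividing their weights by $2\omega$ gives a fractional matching, so they contain a matching of size at least $\eta m/24$. Add this matching to $\Gamma$.

Each completed round increases $\sum_v\min(k,\deg_\Gamma v)\le2km$ by at least $\eta m/24$. So at most $\Delta$ rounds are completed, and the final crossing weight is at most $5^{\Delta+1}\delta_0m=\eta m$.

Finally, suppose $vv'$ enters $\Gamma$ in an earlier round than $vv''$. At the start of the later round, $v''$ lies in the layer of $v$ and $v'$ does not. This proves property 1. ∎

Lemma 1 lets us keep crossing edges by making a set $R$ cheap. The next lemma arranges that a small $R$ suffices.

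**Lemma 8.** *Under $(*)$, there are a layering $\mathcal P_0$, a fractional perfect matching $\xi_0$ with crossing weight at most $\eta m$, and disjoint sets of vertices called* hubs *and* ports*, such that:*

1. *Each port is assigned to a hub, to which it is joined by a crossing edge of weight at least $w_0$, its* spoke*.*
2. *There are at most $4\eta m$ hubs. Each has at most $\Delta$ ports, and these lie in distinct layers.*
3. *The ports, together with at most $6\eta m$ other vertices, cover all inner edges.*
4. *A set $R$ of at most $8\eta m$ vertices covers all crossing edges of positive weight.*

*Proof.* Apply Lemma 7, and let $Q$ be the set of vertices of $\Gamma$-degree at least $k$. Make each vertex a hub independently with probability $\eta$. Count the hubs and the vertices of $Q$ with no hub among their $\Gamma$-neighbors. The expected count is at most $2m(\eta+(1-\eta)^k)\le4\eta m$, and we fix an outcome meeting this bound. The remaining vertices of $Q$ are the ports, each assigned to a hub adjacent to it in $\Gamma$. This gives properties 1–3, which survive refinement of the layering.

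Consider all pairs of a refined layering and a fractional perfect matching with the same spoke weights and crossing weight at most $\eta m$. A *link* is a crossing edge of positive weight that is not a spoke. Choose $(\mathcal P_0,\xi_0)$ with as many layers as possible, and subject to this with as few links as possible. There is then no tight set.

We claim that there are no more links than layers. Otherwise, there is a nonzero change of the link weights which, when compensated in the inner degrees, preserves $\sigma(P)=0$ for every layer. Choose its sign so that the crossing weight does not increase. Then some link weight decreases. Move in this direction until a link vanishes or a set becomes tight. By Lemma 2 the inner degrees remain feasible, so either event contradicts our choice.

It remains to count the layers. Some perfect matching $M$ has at most $\eta m$ crossing edges. Split along sets that are tight for the inner degrees of $M$, as long as possible. This only adds layers, and no further edge of $M$ becomes crossing. Take a maximal matching $F$ of the resulting inner edges, as in $(*)$.

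At most $2\eta m$ layers contain an end of a crossing edge of $M$. Every other layer $P$ contains an edge, and hence an edge of $F$. For such a layer $S_P(V(F))$ is proper, so its value of $\sigma$ is a positive integer. By Lemma 3 there are at most $(\gamma+\eta)m$ such layers.

Thus $\mathcal P_0$ has at most $4\eta m$ layers, and there are at most $4\eta m$ links. Let $R$ consist of the hubs and one end of each link. ∎

**Lemma 9.** *Under $(*)$, we have $\gamma\ge c_0/\sqrt{\log_2(2m)}$, where $c_0=w_0\sqrt{\eta^3/(120(1+\Delta))}$.*

*Proof.* A *shift* is a vector $x\in[-w_0,w_0]^V$ that vanishes outside the ports and sums to zero over the ports of each hub. Obtain $D_x$ from the inner degrees of $\xi_0$ by adding $x$ on $B$ and subtracting $x$ on $A$. The corresponding function is $\sigma_x(S)=\sigma_0(S)+x(S)$.

A *state* is a pair $(\mathcal P,x)$ in which $\mathcal P$ is a layering refining $\mathcal P_0$, $x$ is a shift, and $D_x$ is feasible for $\mathcal P$. Every state gives a fractional perfect matching. Realize $D_x$ on the inner edges, retain the crossing weights that $\xi_0$ has in $\mathcal P_0$, and compensate for the shift on the spokes. The crossing weight is still at most $\eta m$, and $R$ still covers all crossing edges of positive weight.

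Put $\tau=\gamma/\eta\le1$ and $\lambda=3\log_2(2m)/(\eta w_0^2)$. For a layer $P$ of a state, define
$$\beta(P)=\max_{S\subseteq P\text{ closed}}\Big(\min(|S|,|P\setminus S|)-\frac{\sigma_x(S)}\tau\Big)\in[0,|P|/2].$$
The states form a compact set. Choose one maximizing
$$\Psi(\mathcal P,x)=\sum_{P\in\mathcal P}\Big(\frac{\beta(P)^2}{|P|}-|P|\log_2|P|\Big)-\lambda\|x\|_2^2 .$$

*Step 1: most ports can move.* Comparison with the state $(\mathcal P_0,0)$ gives $\lambda\|x\|_2^2\le m/2+2m\log_2(2m)$. Hence $\|x\|_2^2\le\eta w_0^2m$. Call a port *live* if $|x_v|<w_0$. All but at most $\eta m$ ports are live.

*Step 2: no set is tight.* Suppose a tight set splits $P$ into parts $P'$ and $P''$ with $|P'|\ge|P''|$. Let $S$ attain $\beta(P)$. After the split, $S\cap P'$ and $S\cap P''$ are closed, so $\sigma_x(S\cap P')\le\sigma_x(S)$. It follows that $\beta(P')\ge\max(0,\beta(P)-|P''|)$. Using $\beta(P)\le|P|/2$, we get
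$$\frac{\beta(P')^2}{|P'|}\ge\frac{\beta(P)^2}{|P|}-|P''|.$$
The split lowers $\sum|P|\log_2|P|$ by more than $|P''|$. So it increases $\Psi$, a contradiction.

*Step 3: the values $\beta(P)$ are large.* Apply $(*)$ to the inner edges together with the edges meeting $R$. Let $F$ be the resulting maximal matching, and put $C=V(F)$. The set $C$ covers the support of the state's fractional perfect matching. So the edges with both ends in $C$ have weight exactly $|C|-m$.

In particular $|F|\ge m/2$, and Lemma 3 gives $\sum_P\sigma_x(S_P(C))\le\gamma m$. At least $m/2-|R|$ edges of $F$ are inner. Each of them has one end in $S_P(C)$ and the other in $P\setminus S_P(C)$, where $P$ is its layer. Therefore
$$\sum_P\beta(P)\ge m/2-|R|-\gamma m/\tau\ge(1/2-9\eta)m.\tag{8}$$

*Step 4: anchors.* Declare each layer an *anchor* independently with probability $0.01$. A live port $v$ in a layer $P$ is *anchored* if $P$ is not an anchor and the hub of $v$ has a live port $\bar v$ in an anchor of size at least $|P|$.

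Sort the live ports of a hub by nonincreasing layer size. They lie in distinct layers, so the $i$-th is unanchored with probability at most $0.01+0.99^{i-1}$. The expected number of unanchored live ports is thus at most $0.02m+100\cdot4\eta m=0.06m$. The expected total size of the anchors is $0.02m$. Fix an outcome in which these two quantities sum to at most $0.08m$. Then the anchored ports, together with a set $Z$ of at most $(7\eta+0.08)m$ vertices, cover all inner edges.

For each layer choose a set $S_P$ attaining $\beta(P)$, with $S_P=\emptyset$ if $\beta(P)=0$. Let $\mu_P$ be the smaller of the numbers of anchored ports in $S_P$ and in $P\setminus S_P$. Put $\kappa_P=|P|-D_x(P)$, so that $\sum_P\kappa_P\le2\eta m$. For either side $T\in\{S_P,P\setminus S_P\}$, the edges within $T$ have weight
$$\frac{D_x(T)-\sigma_x(S_P)}2\ge\frac{\beta(P)-\kappa_P}2 .$$
A vertex covers weight at most $1$, so $\mu_P\ge(\beta(P)-\kappa_P)/2-|Z\cap P|$. With (8), this gives $\sum_P\mu_P\ge0.16m$.

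Call $P$ *good* if $\mu_P\ge|P|/20$. Good layers are not anchors, and they have $\beta(P)>0$. The other layers contribute at most $0.1m$ to $\sum_P\mu_P$. As $|P|\ge2\mu_P$, the good layers have total size at least $0.12m$, which exceeds the total size of the anchors. So for some $s$, there are more good layers of size at least $s$ than anchors of size at least $s$. Let $\mathcal G$ be the set of these good layers.

*Step 5: a feasible direction.* For $P\in\mathcal G$, choose sets $I_P^+\subseteq S_P$ and $I_P^-\subseteq P\setminus S_P$ of exactly $\mu_P$ anchored ports each. Writing $e_v$ for the unit vectors, put
$$z^P=\sum_{v\in I_P^+}(e_v-e_{\bar v})-\sum_{v\in I_P^-}(e_v-e_{\bar v}).$$
This vector sums to zero over the ports of each hub. It also sums to zero over each layer, except possibly the anchors of size at least $s$. There are fewer than $|\mathcal G|$ of these. So there are coefficients $\alpha_P$, not all zero, such that $z=\sum_{P\in\mathcal G}\alpha_Pz^P$ sums to zero over every layer.

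Each port serves as $\bar v$ for at most $\Delta$ ports $v$. The construction and the Cauchy–Schwarz inequality give
$$z(S_P)=\alpha_P\mu_P\quad(P\in\mathcal G),\qquad\|z\|_2^2\le2(1+\Delta)\sum_{P\in\mathcal G}\alpha_P^2\mu_P .$$

The vector $z$ is supported on live ports, and no set is tight. By Lemma 2, both $(\mathcal P,x+tz)$ and $(\mathcal P,x-tz)$ are states for small $t>0$. Each $\beta(P)$ is a nonnegative convex function of $x$, so its square is convex. For $P\in\mathcal G$, its values in the two new states are at least $\beta(P)\mp t\alpha_P\mu_P/\tau$, and these numbers are positive for small $t$. Maximality of $\Psi$ now gives
$$
\begin{aligned}
0&\ge\frac{\Psi(\mathcal P,x+tz)+\Psi(\mathcal P,x-tz)-2\Psi(\mathcal P,x)}{2t^2}
\ge\sum_{P\in\mathcal G}\frac{\alpha_P^2\mu_P^2}{\tau^2|P|}-\lambda\|z\|_2^2\\
&\ge\Big(\frac1{20\tau^2}-2(1+\Delta)\lambda\Big)\sum_{P\in\mathcal G}\alpha_P^2\mu_P .
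\end{aligned}
$$
The last sum is positive, so $\tau^2\ge1/(40(1+\Delta)\lambda)$. Substituting $\tau$ and $\lambda$ proves the lemma. ∎

Since $c_0\le\delta_0$, the conclusion of Lemma 9 is trivial for $\gamma>\delta_0$. It therefore holds for every $\gamma>0$ satisfying $(*)$.

*Proof of Proposition 2.* Let $G$ now be arbitrary, with $\nu=\nu(G)$ and $\rho(G)=1/2+\varepsilon$. We may assume $\varepsilon\le1/4$. Fix a maximum matching $M^*$. The edges within $V(M^*)$ are keepable, so they have a maximal matching of size at most $(1/2+\varepsilon)\nu$.

The vertices of $V(M^*)$ that this matching misses form an independent set $A$, of size $m\ge(1-2\varepsilon)\nu$. Let $B$ be the set of their partners in $M^*$. It is disjoint from $A$, so $m\le\nu$. The edges between $A$ and $B$ form a bipartite graph $G'$ with a perfect matching.

Every keepable set of $G'$ is keepable in $G$. Indeed, given its vector $q$ and a number $K>\max_v|q_v|$, subtract $K$ on $A$, add $K$ on $B$, and assign $3K$ to all other vertices. Hence every keepable set of $G'$ has a maximal matching that covers at most
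$$(1+2\varepsilon)\nu\le\frac{1+2\varepsilon}{1-2\varepsilon}\,m\le(1+8\varepsilon)m$$
vertices. So $G'$ satisfies $(*)$ for every $\gamma>8\varepsilon$. Lemma 9 gives $8\varepsilon\ge c_0/\sqrt{\log_2(2\nu)}$, and we take $c=c_0/8$. ∎

## 5 Final remarks

Propositions 1 and 2 show that $\rho_n-1/2=(\log n)^{-1/2+o(1)}$, for general and for bipartite graphs. In terms of sales, the seller can always secure $\nu/2+\Omega(\nu/\sqrt{\log(2\nu)})$ transactions, but cannot guarantee any constant fraction above one half.

A factor $(\log\log n)^{7/2}$ separates our two bounds on the gain. It comes from the lengths of the words and clauses in Section 3 and from the polynomial loss in Lemma 4. We do not know whether a different family of graphs avoids it.

The algorithmic question raised in [DMS23] also remains open here. Our prices depend on small maximal matchings and on a global maximizer of $\Psi$. Can prices with the guarantee of Proposition 2 be computed in polynomial time?
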